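# The Information Bottleneck Iteration Converges on Every Finite Source, and Linearly on Almost Every One

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck is usually computed with the Blahut–Arimoto-type iteration of Tishby, Pereira and Bialek. The classical argument for its convergence shows only that the objective values converge. We prove that the encoders themselves converge, for every finite source, every trade-off parameter β and every initialization. The source may contain zeros and clusters may lose all their mass. The rate is always at least polynomial, and we show that no exponent works for all sources. For almost every source and all but finitely many β, the convergence is linear from every initialization. For these sources, almost every initialization leads to a local minimizer among the encoders that use the surviving clusters. An example shows that this last restriction is necessary.

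## 1 Introduction

The information bottleneck (IB) is a basic formulation of representation learning (Tishby et al., 1999). Its applications include document clustering (Slonim & Tishby, 2000), neural coding (Palmer et al., 2015) and decoder design (Lewandowsky & Bauch, 2018). Given finite random variables $(X,Y)$ and $\beta>0$, it asks for a randomized map $q$ from $X$ to a cluster label $T$ that solves

$$\min_q\ I(X;T)-\beta I(T;Y).$$

The standard algorithm alternates between updating the encoder $q$ and updating the masses and decoders of the clusters. Tishby et al. observed that every update decreases one functional that is bounded below. The values of that functional therefore converge.

This argument leaves three questions unanswered. First, it does not show that the encoders converge. The objective is nonconvex, and its fixed points are not isolated, because any cluster can be split into identical copies. Second, it gives no rate of convergence to a limit. Third, it does not say whether a limit is a local minimizer. A common difficulty is that the iterates can approach the boundary of the simplex, where the objective is not smooth. **The goal of this paper** is to answer these three questions for the unmodified iteration.

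### 1.1 Our Contributions

We first prove that the encoder sequence always has finite length and converges to a solution of the IB equations, at a rate $O(k^{-\alpha})$ for some $\alpha>0$ (Theorem 1). We assume no positivity of the source, no lower bound on the iterates and no nondegeneracy of the limit. To our knowledge, this is the first proof that the iterates converge. The proof uses a potential equal to the objective plus the tracking error of the masses and decoders. After each probability is replaced by a high enough root, the decrease of this potential controls its squared gradient up to the boundary.

We then prove that for almost every source, all but finitely many values of $\beta$ give linear convergence from every initialization (Proposition 3 and Theorem 2). This includes runs in which clusters merge or die. For almost every initialization, the limit is locally optimal on its surviving clusters (Theorem 3).

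Finally, we show that these statements are sharp in two respects. The exponent $\alpha$ can be arbitrarily small (Proposition 4). An open set of initializations can also converge to an encoder that is not a local minimizer of the IB objective (Proposition 5).

### 1.2 Related Work

**Algorithms for the information bottleneck.** For convex problems such as rate–distortion, alternating minimization is well understood (Blahut, 1972; Csiszár & Tusnády, 1984). For the IB, later work has studied other algorithms. These include ADMM (Huang & El Gamal, 2021), a generalized Arimoto–Blahut method (Hayashi & Liu, 2023), and an alternating scheme for a semi-relaxed constrained problem, for which L. Chen et al. (2024) state convergence of the iterates. Zhong et al. (2026) use the Kurdyka–Łojasiewicz (KŁ) inequality to analyze their solver for a privacy-constrained IB. Our results concern the original iteration at fixed $\beta$.

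**Geometry of the fixed points.** The common-tangent description of optimal encoders goes back to Witsenhausen & Wyner (1975). Cluster splitting and singular Hessians were studied by Rose et al. (1990) and Gedeon et al. (2012). Agmon et al. (2021) and Agmon (2023) linearize the iteration and show that it slows down near critical values of $\beta$. Our growth function is the analogue of Lindsay's (1983) gradient function for mixture likelihoods.

**Convergence through the KŁ inequality.** The passage from a gradient inequality to finite length and rates is due to Absil et al. (2005) and Attouch & Bolte (2009). Z. Chen et al. (2022) apply it to an objective augmented by a tracking error, a device that we also use. Yamasaki & Tanaka (2024) apply it to mean shift. Square-root coordinates on the simplex are classical (Akin, 1979), and we use higher roots to handle zeros in the source. Our saddle-avoidance argument follows the scheme of Lee et al. (2019), adapted to a non-invertible map.

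## 2 Problem Formulation and Preliminaries

Let $X$, $Y$ and $T$ take $n$, $d\ge2$ and $m$ values. A *source* consists of $p_x=\Pr(X=x)>0$ and the distributions $P_x=(P_{xy})_y$ of $Y$ given $X=x$. It is *positive* if all $P_{xy}>0$. An *encoder* is a stochastic matrix $q_{xt}=\Pr(T=t\mid X=x)$. We use the norm $\|q\|=\sum_{x,t}p_x|q_{xt}|$ on such matrices, and $D$ denotes relative entropy. We study

$$\min_q\ \mathcal L(q):=I(X;T)+\beta I(X;Y\mid T).\tag{P}$$

This objective differs from the one above by the constant $\beta I(X;Y)$. It is continuous, and $0\le\mathcal L\le\log m+\beta\log d$.

We use two published results from o-minimal geometry. Call a set or function *tame* if it is definable in the real field expanded by restricted analytic functions and all real powers. This structure is o-minimal (Miller, 1994), so a tame subset of $\mathbb R$ is a finite union of points and intervals.

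**Fact 1** (Kurdyka, 1998; Miller, 1994). *Let $F$ be a tame $C^1$ function on a bounded open set, and let $c\in\mathbb R$. There are $\vartheta\in(\frac12,1)$ and $C,\varepsilon>0$ such that $(F(w)-c)^\vartheta\le C\|\nabla F(w)\|$ whenever $c<F(w)<c+\varepsilon$.*

To obtain this form, note that Kurdyka's Theorem 1 gives $\Psi'(F-c)\|\nabla F\|\ge1$ for a positive increasing tame function $\Psi$. By Miller's theorem, $\Psi'(s)$ is asymptotic to a multiple of some $s^{-\vartheta}$ as $s\downarrow0$. Integrability forces $\vartheta<1$, and $\vartheta$ may then be increased. No smoothness of $F$ at the boundary is required.

**Fact 2** (Wilkie, 1996; van den Dries, 1998). *The real field with exponentiation, $\mathbb R_{\exp}$, is o-minimal. In it, a definable set of positive measure has nonempty interior, a definable family of nonempty sets has a definable selection, and a definable map on an open set is $C^1$ on a dense open subset.*

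## 3 The Information Bottleneck Iteration

Let $\theta=(\pi_t,r_t)_{t\le m}$ collect the cluster masses $\pi_t$ and the decoders $r_t$, which are distributions of $Y$. Define

$$f_x(r)=e^{-\beta D(P_x\|r)}=\prod_{y:P_{xy}>0}(r_y/P_{xy})^{\beta P_{xy}},\qquad Z_x(\theta)=\sum_t\pi_tf_x(r_t).$$

Each $f_x$ is continuous with values in $[0,1]$. The maps $q\mapsto\theta(q)$ and $\theta\mapsto q(\theta)$ are given by

$$\pi_t=\sum_xp_xq_{xt},\quad r_t=\frac1{\pi_t}\sum_xp_xq_{xt}P_x,\qquad\text{and}\qquad q_{xt}=\frac{\pi_tf_x(r_t)}{Z_x(\theta)}.\tag{1}$$

> **Algorithm 1** (Tishby et al., 1999). Given an encoder $q^0$, repeat for $k=0,1,2,\dots$:
> 1. Set $\theta^k=\theta(q^k)$.
> 2. Set $q^{k+1}=q(\theta^k)$.

Empty clusters stay empty, so we discard them and assume that all $\pi^0_t>0$. If $q^k_{xt}>0$, then the support of $r^k_t$ contains that of $P_x$, and hence $q^{k+1}_{xt}>0$. The iteration is therefore well defined, all masses stay positive, and the supports of $q^k$ and $r_t^k$ are eventually constant.

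An encoder is *self-consistent* if it satisfies all of (1) after its empty clusters are discarded.

## 4 Global Convergence of the Iteration

Define the free energy and the tracking error by

$$G(\theta)=-\sum_xp_x\log Z_x(\theta),\qquad E(\theta',\theta)=D(\pi'\|\pi)+\beta\sum_t\pi'_tD(r'_t\|r_t).$$

Write $G_k=G(\theta^k)$ and $\Delta_k=G_k-G_{k+1}$. The first proposition is the classical monotonicity argument with its remainders kept.

**Proposition 1.** *We have $G(\theta(q))\le\mathcal L(q)$ and $\mathcal L(q(\theta))\le G(\theta)$. Along Algorithm 1,*

$$G_k=\mathcal L(q^{k+1})+E(\theta^{k+1},\theta^k),\qquad \Delta_k\ge E(\theta^{k+1},\theta^k)+\tfrac12\|q^{k+2}-q^{k+1}\|^2.\tag{2}$$

*Moreover, $Z_x(\theta^k)\ge\underline Z:=\exp\big(-(\log m+\beta\log d)/\min_xp_x\big)$.*

To use Fact 1, we must bound a squared gradient by $\Delta_k$. The obstacle is that $G$ contains the powers $r_{ty}^{\beta P_{xy}}$, whose derivatives can blow up as $r_{ty}\to0$. We therefore change coordinates. Let $Y_t$ be the eventual support of $r^k_t$, and let

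$$a=\min\Big\{1,\ \beta\min_{P_{xy}>0}P_{xy}\Big\}.$$

For $w=(u_t,v_{ty})_{t\le m,\,y\in Y_t}$ with entries in $(0,2)$, define $\theta[w]$ by the normalized weights $\pi_t\propto u_t^{2/a}$ and $r_{ty}\propto v_{ty}^{2/a}$, with $r_t=0$ outside $Y_t$. Set $F(w)=G(\theta[w])$ on the open set where all $Z_x>\underline Z/2$. Let $w^k$ have entries $(\pi_t^k)^{a/2}$ and $(r^k_{ty})^{a/2}$.

**Proposition 2.** *The function $F$ is bounded, smooth and tame. Once the supports are constant, $F(w^k)=G_k$ and*

$$\|\nabla F(w^k)\|^2\le\frac{8d^\beta\max\{1,\beta\}}{a^2\underline Z}\,\Delta_k.$$

This bound does not depend on how close the iterate is to the boundary. It yields our first main result.

**Theorem 1.** *For every source, every $\beta>0$ and every $m$, there is $\alpha>0$ such that the following hold for every initial encoder.*

1. *$\sum_k\|q^{k+1}-q^k\|<\infty$, so $q^k$ converges to an encoder $q^*$.*
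2. *The limit $q^*$ is self-consistent.*
3. *$\|q^k-q^*\|=O(k^{-\alpha})$ and $0\le\mathcal L(q^k)-\mathcal L(q^*)=O(k^{-1-2\alpha})$.*

The hidden constants may depend on the initialization, but $\alpha$ does not. We call $S=\{t:\pi_t^*>0\}$ the set of *surviving* clusters. By item 1, all masses and all surviving decoders converge.

## 5 Linear Convergence and Local Optimality for Generic Sources

### 5.1 Local Geometry of the Fixed Points

In this section the source is positive, as almost every source is. We describe a decoder by $\eta=(\log(r_y/r_d))_{y<d}$. Put $A(\eta)=\log(1+\sum_ye^{\eta_y})$ and $b_x=(P_{xy})_{y<d}$. Then $\nabla A(\eta)=(r_y)_{y<d}$ and

$$f_x(\eta)=C_x\exp\big(\beta\langle b_x,\eta\rangle-\beta A(\eta)\big),\qquad C_x=\prod_yP_{xy}^{-\beta P_{xy}}.$$

For any number of clusters, extend $G$ to unnormalized masses and define the *growth function* by

$$G(\theta)=\sum_t\pi_t-1-\sum_xp_x\log Z_x(\theta),\qquad g_\theta(\eta)=\sum_x\frac{p_xf_x(\eta)}{Z_x(\theta)}.$$

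Differentiation gives

$$\partial_{\pi_t}G=1-g_\theta(\eta_t),\qquad\nabla_{\eta_t}G=-\pi_t\nabla g_\theta(\eta_t).\tag{3}$$

One step $\theta\mapsto\theta'$ of Algorithm 1 reads

$$\pi_t'=\pi_tg_\theta(\eta_t),\qquad\nabla A(\eta_t')=\nabla A(\eta_t)+\beta^{-1}\nabla\log g_\theta(\eta_t).\tag{4}$$

Thus the fixed points with positive masses are the critical points of $G$. At such a point, with $K_t=\nabla^2g_\theta(\eta_t)$, the Hessian is

$$\nabla^2G[\dot\theta,\dot\theta]=\sum_xp_x\langle\nabla\log Z_x,\dot\theta\rangle^2-\sum_t\pi_t\,\dot\eta_t^\top K_t\dot\eta_t.\tag{5}$$

A fixed point is *reduced* if its masses are positive and its decoders are distinct. Discarding empty clusters and merging equal decoders produces a reduced fixed point with the same $Z_x$ and the same growth function.

**Definition 1.** A positive source is *regular at $\beta$* if every reduced fixed point $\theta=(\pi_j,\eta_j)_{j\le s}$ with $s\le m$ satisfies the following conditions.

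- (R1) The only solutions of $g_\theta(\eta)=1$, $\nabla g_\theta(\eta)=0$ are $\eta_1,\dots,\eta_s$.
- (R2) Every $K_j$ is invertible.
- (R3) The Hessian of the $s$-cluster function $G$ at $\theta$ is invertible.

**Proposition 3.** *Fix $n$, $d$ and $m$. For every $\beta>0$, Lebesgue-almost every source is regular at $\beta$. Almost every source is regular at all but finitely many $\beta$.*

### 5.2 Convergence Rates and Local Optimality

**Theorem 2.** *Let the source be regular at $\beta$. For every initial encoder, the following hold.*

1. *There is $\rho<1$ such that $\|q^k-q^*\|$ and $\mathcal L(q^k)-\mathcal L(q^*)$ are $O(\rho^k)$.*
2. *All decoders converge, so $\theta^k$ has a limit $\theta^*$.*
3. *For $t\notin S$, the ratio $\pi_t^{k+1}/\pi_t^k$ converges to a limit below $1$.*

The theorem also covers runs that converge to saddle points. The next result shows that random initialization avoids the saddle points of $G$.

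**Theorem 3.** *Let the source be regular at $\beta$. For Lebesgue-almost every initial encoder, $\theta^*$ is a local minimizer of $G$ over nonnegative masses and all decoders. Moreover, $q^*$ is a local minimizer of $\mathcal L$ among the encoders that use only the clusters in $S$.*

In particular, if no cluster dies in such a run, then $q^*$ is a local minimizer of (P).

## 6 Sharpness

Without regularity, the convergence can be slower than any prescribed power.

**Proposition 4.** *For every integer $N\ge2$, there are a positive source, parameters $\beta,m$ and a positive initial encoder for which $\|q^k-q^*\|=\Theta(k^{-1/(N-1)})$.*

The restriction to surviving clusters in Theorem 3 is also needed. A cluster can die at one decoder even though it would improve the objective at another.

**Proposition 5.** *Let $n=4$, $d=m=2$ and $\beta=50$. For a nonempty open set of positive sources, a nonempty open set of initial encoders converges to an encoder that is not a local minimizer of (P).*

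## 7 Conclusion

The IB iteration converges on every finite source. Its rate is at least polynomial, with no universal exponent, and is generically linear. Generic limits are locally optimal on their surviving clusters, but need not be locally optimal among all encoders.

Our rates are asymptotic, with constants that we do not compute. We have not proved a linear rate for sources with zeros. Outside the regular case, we have not shown that the decoder of a dying cluster converges, although this does not affect the limiting encoder.

# Supplementary Materials

Throughout, $c$ and $C$ denote positive constants that are independent of $k$ and may change between occurrences.

## A Proof of Proposition 1

Let $H(q,\theta)=\sum_{x,t}p_xq_{xt}\log\frac{q_{xt}}{\pi_tf_x(r_t)}$. Inserting $\theta(q)$ or $q(\theta)$ into the logarithm gives

$$H(q,\theta)=\mathcal L(q)+E(\theta(q),\theta)=G(\theta)+\sum_xp_xD(q_x\|q_x(\theta)).$$

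The choices $\theta=\theta(q)$ and $q=q(\theta)$ give the first two inequalities. Evaluating at $(q^{k+1},\theta^k)$ gives the identity in (2). Evaluating at $(q^{k+1},\theta^{k+1})$ gives

$$\mathcal L(q^{k+1})=G_{k+1}+\sum_xp_xD(q_x^{k+1}\|q_x^{k+2}).$$

Pinsker's inequality completes (2). Finally, $G_k\le\mathcal L(q^0)\le\log m+\beta\log d$, and every term $-p_x\log Z_x$ is nonnegative. This gives the lower bound on $Z_x$. ∎

## B Proof of Proposition 2

As a function of $w$, each $f_x(r_t)$ is either identically zero or a positive product of real powers. The logarithm is used only on $[\underline Z/2,1]$. Hence $F$ is bounded, smooth and tame.

Write $\theta=\theta^k$ and $\theta'=\theta^{k+1}$. Differentiating at $w^k$, including the normalizations, and using (1), we get

$$\partial_{u_t}F=\frac2a\cdot\frac{\pi_t-\pi_t'}{\pi_t^{a/2}},\qquad\partial_{v_{ty}}F=\frac{2\beta}a\cdot\frac{\pi_t'(r_{ty}-r_{ty}')}{r_{ty}^{a/2}}.$$

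Put $B=d^\beta/\underline Z\ge1$. Since $f_x\le1$, we have $\pi_t'\le\pi_t/\underline Z$. The entropy of $P_x$ is at most $\log d$, so $f_x(r_t)\le d^\beta r_{ty}^a$ whenever $P_{xy}>0$. Therefore

$$\pi_t'r_{ty}'=\sum_xp_xP_{xy}\frac{\pi_tf_x(r_t)}{Z_x}\le Br_{ty}^a.$$

As $a\le1$, it follows that

$$\max\{\pi_t,\pi_t'\}\le B\pi_t^a,\qquad\pi_t'\max\{r_{ty},r_{ty}'\}\le Br_{ty}^a.$$

Consequently,

$$\|\nabla F\|^2\le\frac{4B}{a^2}\left[\sum_t\frac{(\pi_t-\pi_t')^2}{\max\{\pi_t,\pi_t'\}}+\beta^2\sum_t\pi_t'\sum_{y\in Y_t}\frac{(r_{ty}-r_{ty}')^2}{\max\{r_{ty},r_{ty}'\}}\right].$$

Taylor's theorem for $s\log s$ gives $D(\mu\|\nu)\ge\frac12\sum_i(\mu_i-\nu_i)^2/\max\{\mu_i,\nu_i\}$. The bracket is thus at most $2\max\{1,\beta\}E(\theta',\theta)$, and (2) finishes the proof. ∎

## C Proof of Theorem 1

**Lemma 1.** *Let $F$ be a bounded tame $C^1$ function on a bounded open set. There is $\alpha>0$ with the following property. Suppose that a sequence in this set satisfies $\|\nabla F(w^k)\|^2\le C\delta_k$ for large $k$, where $\delta_k=F(w^k)-F(w^{k+1})$. Then $F(w^k)$ has a limit $F_*$, and*

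$$F(w^k)-F_*=O(k^{-1-2\alpha}),\qquad\sum_{i\ge k}\sqrt{\delta_i}=O(k^{-\alpha}).$$

*Proof.* Let $\mathcal V$ be the set of values $v$ such that $(v,0)$ lies in the closure of the image of $(F,\|\nabla F\|)$. This set is tame. By Fact 1, it misses an interval immediately to the right of every real number, so it is finite. Choose one $\vartheta\in(\frac12,1)$ for which Fact 1 holds at all its elements.

The values $F(w^k)$ are eventually nonincreasing, and their limit $F_*$ belongs to $\mathcal V$. Put $e_k=F(w^k)-F_*$. The claim is trivial if $e_k$ is eventually zero. Otherwise $e_k^\vartheta\le C\sqrt{\delta_k}$ for large $k$. Integrating $s^{-\vartheta}$ and $s^{-2\vartheta}$ over $[e_{k+1},e_k]$ gives

$$e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)\delta_ke_k^{-\vartheta}\ge c\sqrt{\delta_k},$$

$$e_{k+1}^{1-2\vartheta}-e_k^{1-2\vartheta}\ge(2\vartheta-1)\delta_ke_k^{-2\vartheta}\ge c.$$

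Summing proves the lemma with $\alpha=(1-\vartheta)/(2\vartheta-1)$. ∎

Apply Lemma 1 to the function in Proposition 2. There are finitely many support patterns, so one $\alpha$ serves for all initializations. By (2), $\|q^{k+2}-q^{k+1}\|\le\sqrt{2\Delta_k}$. This proves item 1 and the rate for $q^k$. Since $G_{k+1}\le\mathcal L(q^{k+1})\le G_k$ and $\mathcal L$ is continuous, $G_*:=\lim G_k$ equals $\mathcal L(q^*)$, and item 3 follows.

For $t\in S$, (1) gives $r_t^k\to r_t^*$. For $t\notin S$, we have $\pi_t^kf_x(r_t^k)\to0$. Thus $Z_x(\theta^k)$ tends to $Z_x^*:=\sum_{t\in S}\pi_t^*f_x(r_t^*)\ge\underline Z$. Passing to the limit in (1) proves item 2. ∎

## D Proof of Proposition 3

Allow $p$ to range over $(0,\infty)^n$, with fixed points understood as critical points of $G$. Scaling $p$ scales the masses of these points and preserves (R1)–(R3). It therefore suffices to work with $\zeta=(p,b)$ in an open subset of $\mathbb R^{nd}$. The set of irregular pairs $(\zeta,\beta)$ is definable in $\mathbb R_{\exp}$.

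Fix $\beta$, and suppose that the irregular $\zeta$ have positive measure. By Fact 2, there are an open set $O$ and a $C^1$ family $\theta(\zeta)$ of reduced fixed points on $O$, all with the same number $s$ of clusters, at which one fixed condition fails. If that condition is (R1), we also select an additional solution $\eta_0(\zeta)$ of class $C^1$.

**The normal space.** Let $\omega(\zeta)\in\mathbb R^{n\times d}$ have rows $\omega_x=(\log(p_xC_x/Z_x),\,\beta b_x)$. The growth function depends on $\zeta$ only through $\omega$:

$$g(\omega,\eta)=\sum_xh_x(\eta),\qquad h_x(\eta)=\exp\big(\langle\omega_x,(1,\eta)\rangle-\beta A(\eta)\big).$$

Its gradient in $\omega$ is the rank-one matrix $\nu(\eta)=h(\eta)(1,\eta)^\top$. The definition of $Z_x$ gives

$$p=\sum_{j=1}^s\pi_jh(\eta_j).\tag{6}$$

Shrink $O$ so that $\omega$ has constant rank. By the rank theorem, after further shrinking, $\omega$ is a submersion onto a manifold and has connected fibers. Fix a fiber $\mathcal F$, and let $\mathcal N$ be the normal space to the image at $\omega(\mathcal F)$. The domain and the ambient space both have dimension $nd$, so $\dim\mathcal N=\dim\mathcal F$. We use two properties of $\mathcal N$.

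(a) A matrix in $\mathcal N$ whose first column vanishes is zero. Indeed, the remaining columns of $\omega$ equal $\beta b$ and vary freely.

(b) We have $\nu(\eta_j(\zeta))\in\mathcal N$ for all $\zeta\in\mathcal F$ and all $j$, including $j=0$ when present. This follows by differentiating $g(\omega(\zeta),\eta_j(\zeta))=1$ and using $\nabla_\eta g=0$.

Let $\mathcal C=\{\eta:\nu(\eta)\in\mathcal N\}$. We claim that the vectors $h(\eta)$, $\eta\in\mathcal C$, are linearly independent. Otherwise, take a minimal relation $\sum_{i=1}^lc_ih(\xi_i)=0$ with distinct $\xi_i\in\mathcal C$. Here $l\ge2$ because $h>0$. By (a), $\sum_ic_i\nu(\xi_i)=0$, and hence

$$\sum_{i\ge2}c_ih(\xi_i)(\xi_i-\xi_1)^\top=0.$$

By minimality, the $h(\xi_i)$ with $i\ge2$ are independent and all $c_i\ne0$. This forces $\xi_i=\xi_1$, a contradiction.

In particular, $\mathcal C$ is finite. By (b) and connectedness, each $\eta_j$ is constant on $\mathcal F$. On $\mathcal F$, the matrix $b$ is also constant, and (6) confines $p$ to a fixed $s$-dimensional space. Thus $\dim\mathcal N=\dim\mathcal F\le s$, and $\nu(\eta_1),\dots,\nu(\eta_s)$ is a basis of $\mathcal N$. We now verify all three conditions on $\mathcal F$.

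**(R1).** An additional solution $\eta_0$ would give $s+1$ independent elements of $\mathcal N$.

**(R2).** Suppose that $K_jv=0$. Differentiate $\nabla_\eta g(\omega(\zeta),\eta_j(\zeta))=0$ and pair the result with $v$. This shows that the derivative of $\nu$ at $\eta_j$ in direction $v$ lies in $\mathcal N$. If $\dot h$ denotes the corresponding derivative of $h$, then for some coefficients $c_i$,

$$\dot h\,(1,\eta_j)^\top+h(\eta_j)(0,v)^\top=\sum_ic_ih(\eta_i)(1,\eta_i)^\top.$$

The first column gives $\dot h=\sum_ic_ih(\eta_i)$. The other columns then give

$$h(\eta_j)v^\top=\sum_{i\ne j}c_ih(\eta_i)(\eta_i-\eta_j)^\top.$$

Independence forces $v=0$.

**(R3).** Differentiating $\nabla G(\theta(\zeta))=0$ in $p_x$ gives $\nabla^2G\,\partial_{p_x}\theta=\nabla\log Z_x$. Every $\dot\theta$ in the kernel of $\nabla^2G$ is therefore orthogonal to all $\nabla\log Z_x$. By (5), $K_j\dot\eta_j=0$ for every $j$, so $\dot\eta=0$ by (R2). The orthogonality now reads $\sum_j\dot\pi_jh(\eta_j)=0$, so $\dot\pi=0$.

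This contradiction proves the first claim. By Fubini's theorem, for almost every source the set of irregular $\beta$ has measure zero. That set is definable, so it is finite. ∎

## E Proof of Theorem 2

All decoders lie in the convex hull of the positive vectors $P_x$, so all $\eta_t^k$ lie in a compact ball $\mathcal K$. Write $g_k=g_{\theta^k}$. Let $\bar\theta^*=(\bar\pi_j^*,\bar\eta_j^*)_{j\le s}$ be the reduced fixed point obtained from $q^*$, and let $g$ be its growth function.

The map $J\mapsto\|J\|_1f_x(J/\|J\|_1)$ is smooth and homogeneous of degree one on the positive orthant. It is therefore Lipschitz on the convex cone generated by the $P_x$. Taking $J=\pi_tr_t$ shows that $Z_x$ is a Lipschitz function of $q$. Since $Z_x\ge\underline Z$, the functions $g_k$ are uniformly bounded away from zero on $\mathcal K$, and

$$\|g_k-g\|_{C^3(\mathcal K)}\le C\|q^k-q^*\|,\qquad|\log g_{k+1}-\log g_k|\le C\|q^{k+1}-q^k\|.\tag{7}$$

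**Step 1: growth factors converge.** Fix $t$. The weights $\gamma_x=p_xf_x(\eta_t^k)/(Z_x(\theta^k)g_k(\eta_t^k))$ sum to one, and $r_t^{k+1}=\sum_x\gamma_xP_x$. Jensen's inequality gives

$$\log\frac{g_k(\eta_t^{k+1})}{g_k(\eta_t^k)}\ge\sum_x\gamma_x\log\frac{f_x(\eta_t^{k+1})}{f_x(\eta_t^k)}=\beta D(r_t^{k+1}\|r_t^k)\ge c\|\eta_t^{k+1}-\eta_t^k\|^2.\tag{8}$$

By (7) and Theorem 1, the bounded sequence $\log g_k(\eta_t^k)$ increases up to summable errors. Hence $g_k(\eta_t^k)$ converges to some $\kappa_t>0$, and $\eta_t^{k+1}-\eta_t^k\to0$.

By (4), every accumulation point of $\eta_t^k$ is a critical point of $g$ with value $\kappa_t$. Also $\pi_t^{k+1}/\pi_t^k\to\kappa_t$, so $\kappa_t\le1$, with equality for $t\in S$. If $\kappa_t=1$, then (R1) and the vanishing steps imply that $\eta_t^k$ converges to one $\bar\eta_j^*$. Let $T_j$ be the set of such $t$, and let $T_0=\{t:\kappa_t<1\}$.

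**Step 2: the linear rate.** Take $k$ large and omit it from the masses and decoders. For $1\le j\le s$, define the merged clusters

$$\bar\pi_j=\sum_{t\in T_j}\pi_t,\qquad\bar\eta_j=\frac1{\bar\pi_j}\sum_{t\in T_j}\pi_t\eta_t.$$

Then $\bar\theta=(\bar\pi_j,\bar\eta_j)_j$ tends to $\bar\theta^*$. Put

$$\mu=\sum_{t\in T_0}\pi_t,\qquad\sigma=\sum_{j=1}^s\sum_{t\in T_j}\pi_t\|\eta_t-\bar\eta_j\|^2,$$

$$R=\sum_t\pi_t\big[(g_k(\eta_t)-1)^2+\|\nabla g_k(\eta_t)\|^2\big].$$

Equation (4), the bound $g_k\le1/\underline Z$ and the lower bound on $D$ in Appendix B give $R\le CE(\theta^{k+1},\theta^k)\le C\Delta_k$. We bound three quantities by $R$.

First, $\mu\le CR$, because $g_k(\eta_t)\to\kappa_t<1$ on $T_0$.

Second, (R2) and (7) give $\|\eta_t-\eta_{t'}\|\le C\|\nabla g_k(\eta_t)-\nabla g_k(\eta_{t'})\|$ for $t,t'\in T_j$ with $j\ge1$. Therefore

$$\sigma=\sum_{j=1}^s\frac1{2\bar\pi_j}\sum_{t,t'\in T_j}\pi_t\pi_{t'}\|\eta_t-\eta_{t'}\|^2\le CR.$$

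Third, Taylor expansion around the weighted mean gives $\sum_{t\in T_j}\pi_t\phi(\eta_t)=\bar\pi_j\phi(\bar\eta_j)+O(\sigma)$ for any $\phi$ bounded in $C^2(\mathcal K)$. Taking $\phi=f_x$ yields $Z_x(\theta^k)=Z_x(\bar\theta)+O(\sigma+\mu)$. Hence

$$G_k=G(\bar\theta)+O(\sigma+\mu),\qquad\|g_k-g_{\bar\theta}\|_{C^1(\mathcal K)}=O(\sigma+\mu).$$

Now take $\phi=g_k-1$ and $\phi=\nabla g_k$. By (3) and the Cauchy–Schwarz inequality, $\|\nabla G(\bar\theta)\|\le C(\sqrt R+\sigma+\mu)\le C\sqrt R$. Condition (R3) then gives $\|\bar\theta-\bar\theta^*\|^2\le CR$.

Since $\bar\theta^*$ is a critical point with value $G_*$, we conclude that

$$G_k-G_*\le C\big(\|\bar\theta-\bar\theta^*\|^2+\sigma+\mu\big)\le C(G_k-G_{k+1}).$$

Thus $G_k-G_*$ decays geometrically. Together with (2), this proves item 1 for some $\rho\in(0,1)$.

**Step 3: the decoders.** Fix $t$, and put $\psi=-\log g$ and $\ell_k=\|\eta_t^{k+1}-\eta_t^k\|$. By (4), (7), (8) and item 1, there is $C_0$ such that

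$$\psi(\eta_t^{k+1})\le\psi(\eta_t^k)-c\ell_k^2+C_0\rho^k,\qquad\|\nabla\psi(\eta_t^k)\|\le C(\ell_k+\rho^k).$$

Define the analytic function

$$V(\eta,\tau)=\psi(\eta)+\frac{C_0+1}{1-\rho}\,\tau^2,\qquad V_k=V(\eta_t^k,\rho^{k/2}).$$

Then $V_k-V_{k+1}\ge c\ell_k^2+\rho^k$, and the squared gradient of $V$ at $(\eta_t^k,\rho^{k/2})$ is at most $C(V_k-V_{k+1})$. Lemma 1 on a bounded box gives $\sum_k\ell_k<\infty$. This proves item 2.

Suppose that $\kappa_t=1$. By (R2), the limit $(\bar\eta_j^*,0)$ is a nondegenerate critical point of $V$ with value zero. Hence $0\le V_k\le C(V_k-V_{k+1})$ for large $k$, and $V_k$ decays geometrically. It follows that $\sum_k|\log g_k(\eta_t^k)|<\infty$, so

$$\pi_t^*=\pi_t^0\prod_kg_k(\eta_t^k)>0.$$

Every $t\notin S$ therefore has $\kappa_t<1$, which is item 3. ∎

## F Proof of Theorem 3

**Lemma 2.** *Suppose that the derivative of a $C^1$ map $\Phi$ at a fixed point has spectral radius above one. Then, for some neighborhood of that point, the set of points whose forward orbits remain in the neighborhood has measure zero.*

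*Proof.* Let $L$ be the derivative. Split the space as $E_u\oplus E_c$ according to whether the eigenvalues of $L$ have modulus above one. Choose norms and $1<\rho_1<\rho_2$ such that $L$ expands $E_u$ by at least $\rho_2$ and has norm at most $\rho_1$ on $E_c$. Use the maximum of the two norms. Take a closed ball on which $\Phi-L$ is $\varepsilon$-Lipschitz, where $\rho_1+\varepsilon<\rho_2-\varepsilon$.

If two points of the ball differ by $\delta$ with $\|\delta_u\|\ge\|\delta_c\|$, then the same holds for their images, and $\|\delta_u\|$ grows by a factor of at least $\rho_2-\varepsilon>1$. The closed set in question therefore meets each translate of $E_u$ at most once. Fubini's theorem finishes the proof. ∎

**Step 1: preimages of null sets.** The map $\Phi:\theta\mapsto\theta'$ in (4) is analytic wherever all $Z_x>0$, even if some masses are zero or negative. With $p_Y=\sum_xp_xP_x$, its image lies in

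$$\mathcal M=\Big\{\theta:\ \sum_t\pi_t=1,\ \ r_t\in\operatorname{aff}\{P_x\}\text{ for all }t,\ \ \sum_t\pi_tr_t=p_Y\Big\}.$$

This is an analytic manifold. Indeed, some $\pi_t\ne0$ at each point, so the last constraint determines that $r_t$ from the other variables.

The part $\mathcal M_+$ with positive masses is invariant. In the coordinates $J_t=\pi_tr_t$, it is a convex open subset of the affine space defined by $J_t\in\operatorname{span}\{P_x\}$ and $\sum_tJ_t=p_Y$. The affine map $q\mapsto J$ sends the affine hull of the encoders onto this space.

Consider a fixed point in $\mathcal M_+$ with all $r_t=p_Y$. Tangent vectors satisfy $\sum_t\dot\pi_t=0$ and $\sum_t\pi_t\dot r_t=0$, so $\dot Z_x=0$. The derivative of $\Phi$ is then

$$\dot\pi_t'=\dot\pi_t,\qquad\dot r_t'=\beta\,\Sigma\operatorname{diag}(p_Y)^{-1}\dot r_t,\qquad\Sigma=\sum_xp_x(P_x-p_Y)(P_x-p_Y)^\top.$$

Each $\dot r_t$ lies in the range of $\Sigma$. Hence $\dot r_t'=0$ implies $\dot r_t^\top\operatorname{diag}(p_Y)^{-1}\dot r_t=0$, and the derivative is invertible.

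The Jacobian determinant on $\mathcal M_+$ is thus a nonzero analytic function, so $\Phi$ is a local diffeomorphism outside a null set. Consequently, for every $k$, the map $q^0\mapsto\theta^k$ pulls null subsets of $\mathcal M$ back to null sets of encoders.

**Step 2: the limit is stable.** Call a fixed point *unstable* if the derivative of $\Phi$ has a real eigenvalue above one. The eigenvector lies in the range of the derivative, so it is tangent to $\mathcal M$. Apply Lemma 2 on $\mathcal M$, and cover the unstable fixed points by countably many of the resulting neighborhoods. By Step 1, for almost every $q^0$ the limit $\theta^*$ is not unstable.

Order the variables as $(\pi_t)_{t\notin S}$, then $\theta_S=(\pi_t,\eta_t)_{t\in S}$, then $(\eta_t)_{t\notin S}$. The derivative of $\Phi$ at $\theta^*$ is block triangular. By (3) and (4), its middle block is $I-M^{-1}\nabla^2G(\theta_S^*)$, where $M$ is block diagonal with positive definite blocks $1/\pi_t^*$ and $\beta\pi_t^*\nabla^2A(\eta_t^*)$. Since there is no eigenvalue above one, $\nabla^2G(\theta_S^*)\succeq0$.

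**Step 3: local optimality.** Use the groups $T_1,\dots,T_s$ of Appendix E, which partition $S$, and put $K_j=\nabla^2g(\bar\eta_j^*)$. Restrict $G$ to configurations in which each group has one common decoder and its limiting mass proportions. This shows that $\nabla^2G(\bar\theta^*)\succeq0$. By (R3), $\bar\theta^*$ is a local minimizer of the $s$-cluster function.

If $T_j$ contains distinct $t$ and $t'$, substitute $\dot\eta_t=v/\pi_t^*$ and $\dot\eta_{t'}=-v/\pi_{t'}^*$ into (5), with all other entries zero. The first sum vanishes, so $K_j\preceq0$. By (R2), $K_j\prec0$.

For $\theta_S$ near $\theta_S^*$, define $\bar\theta$ and $\sigma$ as in Appendix E. Expanding each $f_x$ to second order around the group means gives

$$G(\theta_S)=G(\bar\theta)-\frac12\sum_{j=1}^s\sum_{t\in T_j}\pi_t(\eta_t-\bar\eta_j)^\top K_j(\eta_t-\bar\eta_j)+o(\sigma).$$

Singleton groups contribute nothing to the sum or to $\sigma$. Hence $G(\theta_S)\ge G(\bar\theta)\ge G_*$ near $\theta_S^*$.

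For $t\notin S$, we have $\partial_{\pi_t}G(\theta^*)=1-\kappa_t>0$. Near $\theta^*$, setting these masses to zero therefore cannot increase $G$. So $\theta^*$ is a local minimizer. Finally, if $q$ is near $q^*$ and uses only $S$, Proposition 1 gives $\mathcal L(q)\ge G(\theta_S(q))\ge G_*=\mathcal L(q^*)$. ∎

## G Proof of Proposition 4

**Choice of nodes.** Let $W_d\sim\mathrm{Binomial}(d,1/d)$. We claim that for large $d$ there are $z_1,\dots,z_d>0$ with

$$\frac1d\sum_iz_i^j=\mathbb EW_d^j\quad(1\le j\le N),\qquad\frac1d\sum_iz_i^{N+1}=\mathbb EW_d^{N+1}-\frac1d.\tag{9}$$

This is an equal-weight quadrature problem of the kind studied by Seymour & Zaslavsky (1984). We give a direct argument.

As $d\to\infty$, the right sides converge to the moments of $\mathrm{Poisson}(1)$. This moment vector lies in the interior of the convex hull of $\{(z,\dots,z^{N+1}):z>0\}$. Otherwise a supporting hyperplane would give a nonzero polynomial, nonnegative on $[0,\infty)$, with Poisson mean zero. It would vanish at every nonnegative integer, which is impossible.

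The vector is therefore represented by a finite distribution with at least $N+1$ distinct positive atoms. The Jacobian of its moments with respect to $N+1$ of these atoms is a rescaled Vandermonde matrix, so it is invertible. Round the weights to multiples of $1/d$ that sum to one, and adjust those atoms by the implicit function theorem. This proves (9).

**The source.** Let $X$ be a uniform permutation of $\{1,\dots,d\}$, let $P_{xy}=z_{x(y)}/d$, and take $\beta=m=d$. The rows sum to one by (9). Consider the configurations

$$\pi_t=\frac1d,\qquad r_{tt}=u,\qquad r_{ty}=\frac{1-u}{d-1}\quad(y\ne t),$$

and put $\xi=\log\frac{(d-1)u}{1-u}$. By (1), the next encoder is

$$q_{xt}=e^{\xi z_{x(t)}}\Big/\sum_ie^{\xi z_i}.\tag{10}$$

By symmetry, the next configuration has the same form, with $u'=\Lambda'(\xi)/d$. Here $\Lambda$ is the cumulant generating function of the uniform distribution on $z_1,\dots,z_d$. The cumulant generating function $\Lambda_W$ of $W_d$ satisfies $\Lambda_W'(\xi)=du$.

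By (9), the first $N$ cumulants of the two distributions agree, and the next differs by $-1/d$. Hence

$$u'-u=-\frac{\xi^N}{d^2N!}+O(\xi^{N+1}).$$

With $\varepsilon=u-1/d$, we have $\xi=\frac{d^2}{d-1}\varepsilon+O(\varepsilon^2)$. So $\varepsilon'=\varepsilon-c\varepsilon^N+O(\varepsilon^{N+1})$ for some $c>0$.

Start from (10) with a small $\xi>0$. Then $\varepsilon_k\downarrow0$ and $\varepsilon_{k+1}^{1-N}-\varepsilon_k^{1-N}\to(N-1)c$. Thus $\xi_k=\Theta(k^{-1/(N-1)})$. The nodes have positive variance by (9), so (10) gives $\|q^{k+1}-q^*\|=\Theta(\xi_k)$, where $q^*$ is the uniform encoder. ∎

## H Proof of Proposition 5

Identify a binary distribution with its first entry, and put $\phi_b(r)=(2r)^b(2-2r)^{1-b}$. Take

$$(b_x)=(0.1,\,0.4,\,0.6,\,0.9),\qquad(p_x)=(\varepsilon,\tfrac12-\varepsilon,\tfrac12-\varepsilon,\varepsilon),\qquad\varepsilon=\tfrac12\phi_{0.9}(0.9)^{-50}<10^{-8}.$$

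Then $Y$ is uniform. Let $q^*$ send every input to cluster 1. Its growth function is $g(r)=\sum_xp_x\phi_{b_x}(r)^{50}$.

Let $\mathcal I=[0.85,0.92]$. On $\mathcal I$, the last term of $g$ equals $\frac12e^{-50D(0.9\|r)}$. It lies in $[0.28,0.5]$, because $D(0.9\|r)<0.011$. The other three terms sum to at most $\phi_{0.6}(0.85)^{50}<e^{-8}<0.001$. So $g\le0.501$ on $\mathcal I$.

The updated decoder is the average of the $b_x$ weighted by these four terms. In the limit $\pi_2=0$, the update therefore maps $r_2\in\mathcal I$ into $[0.89,0.9]$.

Every iterate satisfies $\pi_1r_1+\pi_2r_2=\frac12$, so it is determined by $(\pi_2,r_2)$. By continuity, there is $\delta>0$ such that $\pi_2\le\delta$ and $r_2\in\mathcal I$ imply $\pi_2'\le0.6\,\pi_2$ and $r_2'\in\mathcal I$. The positive encoders with $\pi_2<\delta$ and $r_2$ in the interior of $\mathcal I$ form a nonempty open set, and all of them converge to $q^*$.

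On the other hand, $\log\phi_{0.6}(0.6)>0.02$, so $g(0.6)>(\frac12-\varepsilon)e>1$. Let $\theta_\tau$ have masses $(1-\tau,\tau)$ and decoders $(0.5,0.6)$. As $\tau\downarrow0$, we have $q(\theta_\tau)\to q^*$. For small $\tau>0$, Proposition 1 gives

$$\mathcal L(q(\theta_\tau))\le G(\theta_\tau)=\mathcal L(q^*)+\tau\big(1-g(0.6)\big)+O(\tau^2)<\mathcal L(q^*).$$

Thus $q^*$ is not a local minimizer. The contraction of $\pi_2$, the invariance of $\mathcal I$ and the inequality $g(0.6)>1$ all hold with a strict margin. They therefore persist for nearby sources, with $\frac12$ replaced by the marginal of $Y$. ∎
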